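# Learning Probabilistic Energy Networks at the Sample Cost of Their Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic energy network turns an energy function into a conditional distribution by normalizing it separately for each input. The normalizer depends on the energy of every output, so the resulting model can be far more complex than the network that defines it. We prove that this extra complexity costs no samples. If the energy differences between two outputs have pseudo-dimension $d$, the conditional distribution can be estimated from $n$ examples with squared Hellinger risk $O(d\log(en/d)/n)$, plus a constant multiple of the approximation error. The constants are universal. The energies may be nonlinear, unbounded and discontinuous, the output space may be infinite, and the regularizer may be any smooth, strictly convex, separable one, which covers Gibbs and sparse models. The rate is minimax optimal. No method that returns a single trained network attains it in general, whatever its loss: with $k$ binary labels, such methods can have risk of order $dk/n$. Our estimators instead combine networks through their predictions on restricted output sets.

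## 1 Introduction

Modeling a distribution over sequences, label sets or actions is hard to do directly, while scoring one candidate output is comparatively easy. Energy networks [14] exploit this asymmetry. A network assigns a score to each input-output pair, and predictions come from optimizing or normalizing over outputs. Blondel, Llinares-López, Dadashi, Hussenot and Geist [8] organized these models around **generalized conjugates** and equipped them with **generalized Fenchel-Young losses**. They also observed that probabilistic energy networks fit this framework, with distributions in the role of outputs. Their calibration theorem concerns population risks and energies that are linear in the network's output. It does not address how much data an energy network needs.

One would hope that the size of the scoring network is all that matters. The obstacle is the **normalization**. Every input has its own normalizer, which aggregates exponentially or infinitely many energy values. General results on conditional density estimation measure the complexity of the normalized model [3, 7]. Relating that quantity to the network usually requires bounds on the weights, the energies or the number of outputs.

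In this paper, we show that none of these bounds is needed. The sample complexity of a probabilistic energy network is controlled by the ability of its energy to **compare two outputs**. We also show that this cannot be achieved by training one network, with a generalized Fenchel-Young loss or any other objective. The paper proceeds as follows.

- Following some background (§2), we define the models and their **comparison dimension** (§3).
- We introduce **capped predictions**, which restrict the output set to densities below a given function. They are determined by pairwise comparisons of energies (§4).
- We construct **consensus estimators** and prove our main result, an oracle inequality that depends only on the comparison dimension and the sample size (§5). It yields **calibration** guarantees for arbitrary energies (§6).
- We prove **lower bounds**. The rate is optimal, the dimension is necessary, single networks are suboptimal, and the result fails for hidden variables (§7).

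## 2 Background

**Generalized Fenchel-Young losses.** Given an energy $\Phi$, a regularizer $\Omega$ and an output set $\mathcal C$, a regularized energy network [8] maps $v=g_\theta(x)$ to
$$p^\Phi_\Omega(v):=\operatorname*{argmax}_{p\in\mathcal C}\ \Phi(v,p)-\Omega(p). \tag{1}$$
The optimal value is the generalized conjugate $\Omega^\Phi(v)$, and the associated loss is $\Omega^\Phi(v)+\Omega(y)-\Phi(v,y)$. Training minimizes a penalized empirical average of this loss over $\theta$.

**Hellinger risk.** Let $\mathcal X$ be a measurable space and $\mathcal Y$ a standard Borel space with a $\sigma$-finite measure $\nu$. For finite $\mathcal Y$, we use the counting measure. We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with an unknown conditional density $p^\star(y|x)$. The risk of a conditional density $p$ is
$$\mathcal R(p):=\mathbb E_X\,h^2\big(p^\star(\cdot|X),p(\cdot|X)\big),\qquad h(q,q'):=\|\sqrt q-\sqrt{q'}\|_{L^2(\nu)}.$$
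Unlike the Kullback-Leibler risk, it remains finite for sparse predictions. We write $[m]:=\{1,\dots,m\}$, and $S_I$ for the examples indexed by $I$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**$\rho$-estimators.** Baraud, Birgé and Sart [3, 4] replace the log-likelihood ratio with a bounded function, such as
$$\chi(a,a'):=\frac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a},\qquad \chi(0,0):=0.$$
For a countable model $\{p_f:f\in\mathcal F\}$ and a sample $S$, let
$$T_S(f,g):=\sum_{(x,y)\in S}\chi\big(p_f(y|x),p_g(y|x)\big),\qquad \Upsilon_S(f):=\sup_{g\in\mathcal F}T_S(f,g)\ge0.$$
The $\rho$-estimator $\hat f_S$ is the first $f$, in a fixed enumeration, with $\Upsilon_S(f)\le\inf\Upsilon_S+1$. Since $T_S$ is antisymmetric,
$$T_S(f,\hat f_S)\ \ge\ -\Upsilon_S(\hat f_S)\ \ge\ -\Upsilon_S(f)-1\qquad\text{for all } f\in\mathcal F. \tag{2}$$
This is the only property of $\rho$-estimators that we use.

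## 3 Probabilistic energy networks

**Definition.** Let $\mathcal F$ be a class of measurable energies $f:\mathcal X\times\mathcal Y\to\mathbb R$, for instance $f(x,y)=E(g_\theta(x),y)$. As is customary in $\rho$-estimation, we take $\mathcal F$ countable to avoid measurability issues (for example, all rational weights). In (1), let $\mathcal C$ be the set of densities on $\mathcal Y$, let $\Phi$ be the expected energy, and let
$$\Omega(p)=\int\omega(p(y))\,d\nu(y).$$
We call $\Omega$ a **separable regularizer** if $\omega:[0,\infty)\to\mathbb R$ is continuous, strictly convex, and differentiable on $(0,\infty)$. The function $\omega$ may also depend measurably on $(x,y)$, which we omit from the notation.

Let $\psi(u)$ be the length of the interval $\{t>0:\omega'(t)<u\}$. The prediction of $f$ is
$$p_f(y|x):=\psi\big(f(x,y)-\tau_f(x)\big). \tag{3}$$
We assume that the model is well defined, meaning that a measurable real **normalizer** $\tau_f(x)$ makes (3) a finite-valued density. This is automatic when $\mathcal Y$ is finite. Since (3) maximizes $t\mapsto(f-\tau_f)t-\omega(t)$ for every $y$, it solves (1) whenever the objective is finite.

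*Table 1: Examples of separable regularizers. Here $\gamma>0$, and $\pi(y|x)>0$ is a reference density.*

| Regularizer | $\omega(t)$ | $p_f$ |
|---|---|---|
| Shannon (Gibbs model) | $\gamma(t\log t-t)$ | $e^{(f-\tau_f)/\gamma}$ |
| Kullback-Leibler | $\gamma(t\log(t/\pi)-t)$ | $\pi\, e^{(f-\tau_f)/\gamma}$ |
| Gini (sparsemax) | $\gamma t^2/2$ | $(f-\tau_f)_+/\gamma$ |
| Tsallis, $\beta>1$ [17] | $t^\beta/\beta$ | $(f-\tau_f)_+^{1/(\beta-1)}$ |
| $\varphi$-divergence [19] | $\pi\,\varphi(t/\pi)$ | $\pi\,(\varphi^*)'(f-\tau_f)$ |

**Comparison dimension.** Adding a function of $x$ to an energy does not change its prediction, so the relevant quantities are energy differences. We define the comparison dimension of $\mathcal F$ as the VC dimension of the sets
$$\mathsf C_f:=\{(x,y,z,a)\in\mathcal X\times\mathcal Y^2\times\mathbb R:\ f(x,z)-f(x,y)>a\},\qquad f\in\mathcal F.$$
Testing membership in $\mathsf C_f$ takes two evaluations of the network, so standard bounds apply:

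- A ReLU network with $W$ weights and depth $L$ has comparison dimension $O(WL\log W)$ [6].
- An energy computed from $W$ parameters in $J$ arithmetic operations and comparisons has dimension $O(WJ)$, or $O(W^2J^2)$ if exponentials are also allowed [2, Theorems 8.4 and 8.14].

These bounds hold for weights of any magnitude.

**Existing guarantees for energy networks.** The theory of $\rho$-estimators gives Hellinger oracle inequalities when the *normalized* densities form a VC-subgraph class [3, 4]. This covers regression in one-parameter exponential families [5]. Bilodeau, Foster and Roy [7] obtain rates from the empirical Hellinger entropy, again of the normalized model.

For unnormalized conditional models, binary noise-contrastive estimation requires an energy class that can absorb the normalizer. Its ranking version avoids this requirement and has asymptotic guarantees under regularity conditions [16]. Other methods fit the normalizer with a second network [20, 21]. For noiseless argmax prediction with linear scores, Daniely and Shalev-Shwartz [10] removed the dependence on the number of outputs. To our knowledge, no distribution estimation bound in terms of the comparison dimension alone was known for general energies, even with the Shannon regularizer.

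## 4 Capped predictions

The normalizer is hard to control because outputs that never appear in the data can dominate it. We therefore study predictions on smaller output sets. In this section, $x$ is fixed and omitted.

**Definition.** A **cap** is a measurable $b:\mathcal Y\to[0,\infty)$ with $1<\int b\,d\nu<\infty$. The capped prediction of $f$ is
$$p_f^b:=\min\{\psi(f-\tau'),\,b\},$$
where $\tau'$ is the largest number not exceeding $\tau_f$ that makes this a density. For a Gibbs model, this amounts to rescaling $e^{f/\gamma}$ and truncating it at $b$.

**Geometric interpretation.** Consider the region $B:=\{(y,t):0<t<b(y)\}$, with the product measure $\mu:=\nu\otimes\mathrm{Leb}$. The marginal gain from adding mass at output $y$ and height $t$ is
$$s_f(y,t):=f(y)-\omega'(t).$$
The capped prediction fills $B$ in decreasing order of gain until it has used one unit of mass. Define the **rank** of a point, and the result of filling $r$ units, by
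$$R_f(y,t):=\mu\{(z,t')\in B: s_f(z,t')>s_f(y,t)\},$$
$$p_f^{b,r}(y):=\mathrm{Leb}\{t\in(0,b(y)):R_f(y,t)\le r\}.$$
The rank integrates the comparisons $f(z)-f(y)>\omega'(t')-\omega'(t)$ against a finite measure that does not depend on $f$. In particular, it does not involve the normalizer.

**Properties.**

> **Proposition 1 (Properties of capped predictions).** Let $b,b'$ be caps. Then $p_f^b$ exists and has the following properties.
>
> 1. **Optimality:** it solves (1) over the densities $p\le b$, whenever the objective is finite.
> 2. **Monotonicity:** $p_f^b\ge\min\{p_f,b\}$. If $b\le b'$, then $p_f^b\ge\min\{p_f^{b'},b\}$ almost everywhere.
> 3. **Continuity:** $\|p_f^b-p_f^{b'}\|_1\le2\|b-b'\|_1$.
> 4. **Rank form:** if $1\le r\le\int b$, then $p_f^{b,r}\ge p_f^b$ and $\int p_f^{b,r}=r$.

The proof is in Appendix A.1. Monotonicity says that capping never lowers a density where it was below the cap. A network that fits the data therefore still fits it after capping, and its capped predictions belong to a class of low complexity.

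## 5 Consensus estimators

**Training.** Draw $m$ uniformly from $\mathcal M:=\{\lfloor n/2\rfloor+1,\dots,n\}$. Then draw a uniformly random subset $I\subseteq[m-1]$ and compute $\hat f_{S_I}$. Let $Q$ be the distribution of this network given the data.

**Prediction.** Set $K:=2^{16}$. At a test input $x$, we measure the disagreement between a candidate $g\in\mathcal F$ and the trained networks by
$$J_x(g):=\sup_{g'\in\mathcal F}\ \mathbb E_{f\sim Q}\ h^2\Big(p_g,\ p_f^{K(p_g+p_{g'})}\Big),$$
where all densities are conditional on $x$. Each trained network is thus confined to the outputs proposed by $g$ and a challenger $g'$. Let $\hat g(x)$ be the first candidate with $J_x(g)\le\inf J_x+1/n$. The **consensus estimator** is
$$\hat p(\cdot|x):=p_{\hat g(x)}(\cdot|x).$$
It predicts with a network from $\mathcal F$ that is selected after seeing the input. It does not use the value of the comparison dimension.

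> **Theorem 1 (Normalization costs no samples).** Let $\mathcal F$ have comparison dimension at most $d$, where $1\le d\le n$, and let $\Omega$ be any separable regularizer. For every distribution of $X$, every $p^\star$ and every $\xi>0$, with probability at least $1-e^{-\xi}$,
> $$\mathcal R(\hat p)\ \le\ C\left(\inf_{f\in\mathcal F}\mathcal R(p_f)+\frac{d\log(en/d)+\xi}{n}\right).$$

The proof is in Appendix A.2. The approximation error involves the *normalized* predictions, while the estimation error involves only the *unnormalized* energies. For example, a well-specified ReLU energy network can be learned to risk $\varepsilon$ from $O(WL\log W\cdot\varepsilon^{-1}\log(1/\varepsilon))$ examples. This holds at every temperature and on every output space.

**Proof idea and relation with bagging.** For caps fixed in advance, the rank form gives uniform convergence. The difficulty is that the worst cap depends on the data. We handle it with an idea that Montasser [18] used for adversarially robust classification: the worst case for a bagged ensemble does not depend on the subsample used by any one member. Our subsampling scheme follows Hanneke and Shaeiri [12], and the conversion to high probability follows Aden-Ali et al. [1]. The new ingredients are the capped predictions, a low-complexity majorant of the normalized likelihood test (Lemma 1), and the rules that combine capped predictions into one density.

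**Finite ensembles.** The optimization over $\mathcal F$ at test time can be replaced with an explicit recursion. Draw $f_1,\dots,f_N$ independently from $Q$. Starting from a fixed positive conditional density $q_1$, compute at each input
$$q_{j+1}:=\tfrac12\,q_j+\tfrac12\,p_{f_j}^{3q_j},\qquad \bar q:=\frac1N\sum_{j=1}^Nq_j.$$
Each network in turn changes the current density by a factor of at most two.

> **Proposition 2 (Sequential consensus).** Under the assumptions of Theorem 1,
> $$\mathbb E\,\mathcal R(\bar q)\le C\inf_{f\in\mathcal F}\left(\mathcal R(p_f)+\frac{d\log(en/d)}n+\frac{\mathbb E_X\,\mathrm{KL}\big(p_f(\cdot|X)\,\|\,q_1(\cdot|X)\big)}N\right).$$

The proof is in Appendix A.3. For $\mathcal Y=\{0,1\}^k$ and uniform $q_1$, the rate of Theorem 1 is reached with $N=nk$ networks. The number of labels thus affects the ensemble size and leaves the sample size unchanged.

## 6 Calibration guarantees

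Suppose that predictions are used to choose a decision in a finite set $\mathcal A$, under a target loss $L:\mathcal A\times\mathcal Y\to[0,1]$. Let $\mathcal L^\star$ be the Bayes risk. Let $\mathcal L(p)$ be the risk of the decoder that chooses, at each $x$, a decision with the smallest expected loss under $p(\cdot|x)$.

> **Proposition 3 (Calibration for arbitrary energies).** Let $\varepsilon_n$ denote the right-hand side in Theorem 1. On the event of that theorem, simultaneously for all such losses,
> $$\mathcal L(\hat p)-\mathcal L^\star\le4\sqrt{\mathcal L^\star\varepsilon_n}+4\varepsilon_n.$$

The proof, in Appendix A.4, is a standard use of the Hellinger distance (compare [11]). This complements the population guarantee of [8] with a finite-sample one. It needs neither a linear energy nor an affine decomposition of the target loss.

## 7 Lower bounds

The **worst-case risk** of an estimator is the supremum of its expected risk over all distributions of $X$ and all $p^\star$ in the model.

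> **Proposition 4 (Sharpness).** Let $1\le d\le n$. In items 1 and 2, let $\mathcal Y=\{0,1\}^k$ with $k\ge2$, and let $\omega$ be any admissible function that does not depend on $(x,y)$.
>
> 1. **The rate is optimal:** for some class of comparison dimension at most $d$, every estimator has worst-case risk at least $c\,d\log(en/d)/n$.
> 2. **Single networks pay for the output space:** for some class of comparison dimension at most $d$, every estimator with values in $\{p_f:f\in\mathcal F\}$ has worst-case risk at least $c\min\{1,dk/n\}$. Conversely, for every class of dimension at most $d$, the $\rho$-estimator $\hat f:=\hat f_{S_{[n]}}$ satisfies
> $$\mathbb E\,\mathcal R(p_{\hat f})\le C\Big(\inf_f\mathcal R(p_f)+\frac dn\big(k+\log(en/d)\big)\Big).$$
> 3. **The dimension is necessary:** let $\mathcal F$ be *any* class of comparison dimension at least $d$ on a finite $\mathcal Y$. Append to the input an index that the energies ignore. For some Kullback-Leibler regularizer whose reference depends on this index, every estimator has worst-case risk at least $cd/n$.
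> 4. **Hidden variables and non-separable regularizers are not free:** for every $n$, there is a Gibbs model on pairs $(y,z)$, of comparison dimension one, such that estimating the law of $Y$ given $X$ without observing $z$ has worst-case risk at least $c$. The same holds with fully observed outputs if linear constraints may be added to $\mathcal C$.

The proof is in Appendix A.5. The construction in item 2 adapts the first Cantor class of [9, 10].

Together with Theorem 1, items 1 and 2 determine both minimax rates up to constants:
$$\text{all estimators: }\ \frac dn\log\frac{en}d,\qquad\quad\text{single networks: }\ \min\Big\{1,\ \frac dn\Big(k+\log\frac{en}d\Big)\Big\}.$$
The lower bound for single networks applies to maximum likelihood, and to every minimizer of a generalized Fenchel-Young objective with any penalty on the parameters. By item 3, the comparison dimension characterizes learning uniformly over regularizers for each class on a finite output space, up to a logarithmic factor.

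## 8 Conclusion

We showed that probabilistic energy networks can be learned at the sample cost of their energy, for every separable regularizer. We determined the optimal rate and the exact order of the penalty for returning a single network. The results are statistical: the constants are not optimized, and neither $\rho$-estimators nor capped predictions are efficiently computable in general. Identifying energy classes for which these rates can be reached in polynomial time remains open.

## A Proofs

Integrals over $\mathcal Y$ are with respect to $\nu$.

### A.1 Proof of Proposition 1 (properties of capped predictions)

Since $\omega'$ is strictly increasing, $\psi:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, and $\psi(u)\to\infty$ as $u\to\infty$. By dominated convergence, $\tau\mapsto\int\min\{\psi(f-\tau),b\}$ is continuous. It is at most one at $\tau_f$ and tends to $\int b>1$ as $\tau\to-\infty$. Hence $\tau'$ exists.

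1. **Optimality.** For each $y$, the value $p_f^b(y)$ maximizes $(f(y)-\tau')t-\omega(t)$ over $[0,b(y)]$. After integration, the term involving $\tau'$ is the same for all densities.

2. **Monotonicity.** The first claim follows from $\tau'\le\tau_f$. For the second, both $\min\{p_f^{b'},b\}$ and $p_f^b$ belong to the totally ordered family $(\min\{\psi(f-\tau),b\})_\tau$. The former has mass at most one and the latter has mass one.

3. **Continuity.** By symmetry, assume that the threshold for $b$ is at least the threshold for $b'$. Then $p_f^b-p_f^{b'}\le|b-b'|$. Both functions have mass one, so $\|p_f^b-p_f^{b'}\|_1=2\int(p_f^b-p_f^{b'})_+\le2\|b-b'\|_1$.

4. **Rank form.** The gain $s_f$ is strictly decreasing in $t$, so its level sets are $\mu$-null by Fubini's theorem. The probability integral transform then gives $\mu(B\cap\{R_f\le r\})=r$, which is the mass of $p_f^{b,r}$. If $0<t<p_f^b(y)$, then $(y,t)\in B$ and $s_f(y,t)>\tau'$. Thus $R_f(y,t)\le\mu(B\cap\{s_f>\tau'\})=1\le r$. ∎

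### A.2 Proof of Theorem 1 (oracle inequality)

**Notation.** Fix any $f^\circ\in\mathcal F$ and set
$$p^\circ:=p_{f^\circ},\quad\mathcal R^\circ:=\mathcal R(p^\circ),\quad\alpha:=\tfrac1{100},\quad\delta:=\tfrac dn,\quad D:=d\log\tfrac{en}d.$$
Let $\bar\chi:=\min\{1,\chi+\alpha\chi^2\}$. For $a>0$, the function $\bar\chi(a,\cdot)$ is nondecreasing and absolutely continuous, with values in $[-1,1]$. It equals one on $[Ka,\infty)$, because $\chi(a,Ka)=255/257$.

Given $\Lambda\ge K$, call a cap $b$ **admissible at $x$** if $b\ge Kp^\circ(\cdot|x)$ and $\int b\le\Lambda$. Put $D_\Lambda:=d\log(\Lambda/\delta)$. For such a cap, define
$$w_f(x,b,y):=\frac1\delta\int_1^{1+\delta}\bar\chi\big(p^\circ(y|x),\,p_f^{b,r}(y|x)\big)\,dr$$
when $p^\circ(y|x)>0$, and $w_f(x,b,y):=1$ otherwise.

> **Lemma 1 (Majorant).** For admissible caps, the functions $w_f$ take values in $[-1,1]$ and satisfy:
>
> 1. **Domination:** $\chi(p^\circ(y|x),p_f(y|x))\le w_f(x,b,y)$.
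> 2. **Drift:** at every $x$,
> $$\mathbb E_{Y\sim p^\star}\big[w_f+3\alpha w_f^2\big]\le\tfrac32h^2(p^\star,p^\circ)-\tfrac1{80}h^2(p^\star,p_f^b)+\delta.$$
> 3. **Entropy:** for any finite list of triples $(x_i,b_i,y_i)$, the vectors $(w_f(x_i,b_i,y_i))_i$, $f\in\mathcal F$, contain a $\delta$-net for the mean absolute distance with at most $e^{CD_\Lambda}$ elements.

*Proof.* **Domination.** This is trivial where $p^\circ=0$. Elsewhere, $b\ge Kp^\circ$ and Proposition 1 give, for every $r\in[1,1+\delta]$,
$$\chi(p^\circ,p_f)\le\bar\chi(p^\circ,p_f)=\bar\chi(p^\circ,\min\{p_f,b\})\le\bar\chi(p^\circ,p_f^{b,r}).$$

**Drift.** The following computation is a variant of the moment bounds in [3]. Fix $r$ and put
$$a_0:=\sqrt{p^\circ},\quad a_1:=\sqrt{p_f^{b,r}},\quad a_\star:=\sqrt{p^\star},\quad\bar a:=\tfrac12(a_0+a_1),\quad H_j:=\|a_\star-a_j\|_2.$$
Let $z:=\chi(p^\circ,p_f^{b,r})$ where $p^\circ>0$, and $z:=1$ elsewhere. In both cases, $|z|\le1$ and $z\bar a=(a_1-a_0)/2$. Expanding $a_\star^2$ around $\bar a$ gives
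$$za_\star^2=\tfrac14(a_1^2-a_0^2)+\tfrac12\big[(a_\star-a_0)^2-(a_\star-a_1)^2\big]+z(a_\star-\bar a)^2.$$
Since $\int a_1^2=r\le1+\delta$ and $\|a_\star-\bar a\|_2\le(H_0+H_1)/2$,
$$\int zp^\star\le\tfrac\delta4+\tfrac12(H_0^2-H_1^2)+\tfrac14(H_0+H_1)^2\le\tfrac\delta4+\tfrac54H_0^2-\tfrac18H_1^2.$$
Moreover, $\|za_\star\|_2\le\|z\bar a\|_2+\|a_\star-\bar a\|_2\le H_0+H_1$, so $\int z^2p^\star\le2H_0^2+2H_1^2$.

The function $\bar z:=\min\{1,z+\alpha z^2\}$ satisfies $|\bar z|\le(1+\alpha)|z|$, and hence $\bar z+3\alpha\bar z^2\le z+z^2/20$. Therefore
$$\int(\bar z+3\alpha\bar z^2)p^\star\le\tfrac\delta4+\tfrac32H_0^2-\tfrac1{40}H_1^2.$$
By Proposition 1, $h^2(p_f^{b,r},p_f^b)\le\|p_f^{b,r}-p_f^b\|_1\le\delta$. It follows that $H_1^2\ge\frac12h^2(p^\star,p_f^b)-\delta$. Averaging over $r$ and applying Jensen's inequality proves the claim.

**Entropy.** Fix a triple with $p^\circ(y|x)>0$. The rank $R_f(y,t)$ is nondecreasing in $t$, so the set defining $p_f^{b,r}(y)$ is an interval starting at zero. Thus
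$$\bar\chi\big(p^\circ,p_f^{b,r}\big)=\bar\chi(p^\circ,0)+\int_0^{b(y)}\mathbf 1\{R_f(y,t)\le r\}\,\partial_t\bar\chi(p^\circ,t)\,dt.$$
The measure $\partial_t\bar\chi(p^\circ,t)\,dt$ has mass at most two and does not depend on $f$. Averaging over $r$ turns the indicator into a $(1/\delta)$-Lipschitz function of $R_f(y,t)$.

Draw $t$ from this measure, normalized, and independently draw $(y',t')$ from $\mu$ restricted to $B$, normalized. Let $P$ be the law of the quadruple $(x,y,y',\omega'(t')-\omega'(t))$. Since $\mu(B)\le\Lambda$, the definition of the rank gives
$$|w_f-w_g|(x,b,y)\le\frac{2\Lambda}\delta\,P(\mathsf C_f\triangle\mathsf C_g)\qquad\text{for all }f,g\in\mathcal F.$$
If $p^\circ(y|x)=0$, the left side vanishes and any $P$ will do. Averaging over the triples bounds the mean absolute distance by $(2\Lambda/\delta)\bar P(\mathsf C_f\triangle\mathsf C_g)$, for one probability measure $\bar P$.

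Haussler's theorem [13] states that, under any probability measure and for $\eta\in(0,1]$, an $\eta$-separated subfamily of a class of VC dimension at most $d$ has at most $e(d+1)(2e/\eta)^d$ members. A maximal such subfamily with $\eta=\delta^2/(2\Lambda)$ provides the net. ∎

We next bound an offset Rademacher process, in the sense of [15].

> **Lemma 2 (Offset inequality).** Fix at most $n$ triples with admissible caps, and let $w_{f,i}$ be the value of $w_f$ at the $i$-th. For independent uniform signs $\epsilon_i$, let
> $$Z:=\sup_{f\in\mathcal F}\sum_i\Big[\epsilon_i\big(w_{f,i}+\tfrac\alpha2w_{f,i}^2\big)-\tfrac\alpha2w_{f,i}^2\Big].$$
> Then $\log\mathbb E\,e^{\alpha Z/2}\le CD_\Lambda$. In particular, $\mathbb EZ\le CD_\Lambda$.

*Proof.* Each summand equals $w_{f,i}$ if $\epsilon_i=1$, and $-w_{f,i}-\alpha w_{f,i}^2$ otherwise. It is therefore 2-Lipschitz in $w_{f,i}$. Restricting $f$ to the net of Lemma 1 lowers the supremum by at most $2n\delta=2d$.

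For fixed $f$, the inequality $\cosh u\le e^{u^2/2}$ bounds the moment generating function of the $i$-th summand at $\alpha/2$ by
$$\exp\Big(\tfrac{\alpha^2}8(1+\tfrac\alpha2)^2w_{f,i}^2-\tfrac{\alpha^2}4w_{f,i}^2\Big)\le1.$$
We conclude by taking the product over $i$ and summing over the net. ∎

> **Lemma 3 (Uniform bound on the tests).** Fix $I\subseteq[n]$ and a measurable choice $x\mapsto b_x$ of admissible caps. There is a random variable $Z_I$ with $\log\mathbb E\,e^{\alpha Z_I/4}\le CD_\Lambda$ such that, for all $g\in\mathcal F$,
> $$T_{S_I}(f^\circ,g)\le|I|\Big(\tfrac32\mathcal R^\circ-\tfrac1{80}\mathcal R(p_g^b)+\delta\Big)+Z_I.$$

*Proof.* Write $w_{g,i}:=w_g(X_i,b_{X_i},Y_i)$ and set
$$Z_I:=\sup_g\sum_{i\in I}\big(w_{g,i}-\mathbb Ew_{g,i}-\alpha\mathbb Ew_{g,i}^2\big).$$
The inequality follows from domination and drift.

For the moment bound, let $w'_{g,i}$ be computed on an independent copy of the sample. By Jensen's inequality, we may replace the summand with
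$$w-w'-\alpha w'^2=\big(w+\tfrac\alpha2w^2\big)-\big(w'+\tfrac\alpha2w'^2\big)-\tfrac\alpha2\big(w^2+w'^2\big).$$
Exchanging an example with its copy flips the sign of the difference of the first two terms and preserves the last term. After random exchanges, the supremum is at most the sum of two variables of the form in Lemma 2, conditionally on both samples. The Cauchy-Schwarz inequality completes the proof. ∎

From now on, take $\Lambda=2K$, so that $D_\Lambda\le CD$. For a distribution $Q'$ on $\mathcal F$, define
$$\Gamma(Q',x):=\sup_q\ \mathbb E_{f\sim Q'}\,h^2\big(p^\star,\,p_f^{K(p^\circ+q)}\big),$$
where $q$ ranges over all densities on $\mathcal Y$. This function is convex in $Q'$. By continuity (Proposition 1) and separability of $L^1(\nu)$, the supremum may be restricted to a fixed countable dense family.

> **Lemma 4 (The ensemble is accurate under every cap).** With probability at least $1-e^{-\xi}$,
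> $$\mathbb E_X\Gamma(Q,X)\le C\Big(\mathcal R^\circ+\frac{D+\xi}n\Big).$$

*Proof.* **Step 1: the comparator passes the tests.** Lemma 3 with $b_x=Kp^\circ(\cdot|x)$ gives, for every fixed $I$,
$$\log\mathbb E\exp\big(\tfrac\alpha4\Upsilon_{S_I}(f^\circ)\big)\le C(n\mathcal R^\circ+D).$$
Let $\bar\Upsilon$ be the average of $\Upsilon_{S_I}(f^\circ)$ over uniform $m\in\mathcal M$ and uniform $I\subseteq[m]$. By Jensen's inequality, $\bar\Upsilon$ satisfies the same bound. Markov's inequality then gives, with probability at least $1-e^{-\xi}$,
$$\bar\Upsilon\le C(n\mathcal R^\circ+D+\xi). \tag{4}$$

**Step 2: leave-one-out bound.** Fix the data and $m\in\mathcal M$. For $i\le m$, let $Q_{m,i}$ be the law of $\hat f_{S_I}$ for uniform $I\subseteq[m]\setminus\{i\}$. Let $q_{m,i}$ be the first member of the dense family that attains $\Gamma(Q_{m,i},X_i)$ within $\delta$. The cap $b_{m,i}:=K(p^\circ(\cdot|X_i)+q_{m,i})$ is admissible at $X_i$. It does not depend on $Y_i$, and it depends symmetrically on the other $m-1$ examples. Put
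$$w_{f,i}:=w_f(X_i,b_{m,i},Y_i),\qquad u_{m,i}:=\mathbb E_{f\sim Q_{m,i}}w_{f,i},\qquad v_{m,i}:=\mathbb E_{f\sim Q_{m,i}}w_{f,i}^2.$$

Now let $I$ be uniform among all subsets of $[m]$, and write $f_I:=\hat f_{S_I}$. The caps do not depend on $I$. We can therefore apply Lemma 2, with $\epsilon_i=1$ exactly when $i\in I$:
$$\sum_{i\le m}(u_{m,i}+\alpha v_{m,i})=2\,\mathbb E_I\sum_{i\notin I}\big(w_{f_I,i}+\alpha w_{f_I,i}^2\big)\ge2\,\mathbb E_I\sum_{i\in I}w_{f_I,i}-CD.$$
By domination and (2),
$$\sum_{i\in I}w_{f_I,i}\ge T_{S_I}(f^\circ,f_I)\ge-\Upsilon_{S_I}(f^\circ)-1.$$
Since $m\ge|\mathcal M|$ and $\Upsilon\ge0$, we obtain for every data set
$$\sum_{m\in\mathcal M}\frac1m\sum_{i\le m}(u_{m,i}+\alpha v_{m,i})\ge-2\bar\Upsilon-CD. \tag{5}$$

**Step 3: two martingales.** Let $v_m:=v_{m,m}$ and $\zeta_m:=u_{m,m}+2\alpha v_m$. Since $u_{m,m}^2\le v_m\le1$, we have $|\zeta_m|\le2$ and $\zeta_m^2\le4v_m$. Put $\lambda:=\alpha/4$. The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, gives for any $\sigma$-field $\mathcal H$
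$$\mathbb E\big[e^{\pm\lambda\zeta_m}\,\big|\,\mathcal H\big]\le\exp\big(\lambda\,\mathbb E[\pm\zeta_m+\alpha v_m\,|\,\mathcal H]\big). \tag{6}$$

Let $\mathcal G_m$ be generated by the first $m$ examples. Let $\mathcal B_m$ consist of the events of the full sample that are invariant under permutations of the first $m$ examples, so that $\mathcal B_m\subseteq\mathcal B_{m-1}$. The variable $\zeta_m$ is measurable for both $\mathcal G_m$ and $\mathcal B_{m-1}$.

Thus (6) yields two exponential supermartingales. One uses the plus sign and runs forward along $(\mathcal G_m)$. The other uses the minus sign and runs backward along $(\mathcal B_m)$. By Markov's inequality, with probability at least $1-2e^{-\xi}$,
$$\sum_{m\in\mathcal M}\mathbb E[\zeta_m-\alpha v_m|\mathcal B_m]-\frac\xi\lambda\ \le\ \sum_{m\in\mathcal M}\zeta_m\ \le\ \sum_{m\in\mathcal M}\mathbb E[\zeta_m+\alpha v_m|\mathcal G_{m-1}]+\frac\xi\lambda. \tag{7}$$
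By exchangeability, the sum on the left of (7) is the left side of (5).

For the right side, condition on $\mathcal G_{m-1}$ and $X_m$. This fixes $Q_{m,m}$ and $b_{m,m}$, while $Y_m$ has density $p^\star(\cdot|X_m)$. The drift inequality and the choice of $q_{m,m}$ give
$$\mathbb E[\zeta_m+\alpha v_m|\mathcal G_{m-1}]\le\tfrac32\mathcal R^\circ+2\delta-\tfrac1{80}\mathbb E_X\Gamma(Q_{m,m},X).$$
Combining this with (4), (5) and (7), we get, with probability at least $1-3e^{-\xi}$,
$$\sum_{m\in\mathcal M}\mathbb E_X\Gamma(Q_{m,m},X)\le C(n\mathcal R^\circ+D+\xi).$$
Finally, $Q$ is the average of the $Q_{m,m}$, the function $\Gamma$ is convex, and $|\mathcal M|\ge n/2$. Replacing $\xi$ with $\xi+\log3$ only changes $C$, since $D\ge1$. ∎

**End of the proof.** Choose $f^\circ$ with $\mathcal R^\circ\le\inf_f\mathcal R(p_f)+1/n$, and fix $x$. The cap $K(\hat p+p^\circ)$ occurs in both $J_x(\hat g(x))$ and $J_x(f^\circ)$. Apply the triangle inequality through the corresponding capped prediction of $f$, and average over $f\sim Q$. This gives
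$$h^2(\hat p,p^\circ)\le2J_x(\hat g(x))+2J_x(f^\circ)\le4J_x(f^\circ)+2/n.$$
We also have $J_x(f^\circ)\le2h^2(p^\circ,p^\star)+2\Gamma(Q,x)$. Hence
$$\mathcal R(\hat p)\le C\big(\mathcal R^\circ+\mathbb E_X\Gamma(Q,X)+1/n\big),$$
and Lemma 4 proves the theorem. ∎

### A.3 Proof of Proposition 2 (sequential consensus)

As in the usual analysis of multiplicative weights, we use the Kullback-Leibler divergence as a potential. Fix $f^\circ$, an input $x$ and a round $j$. Write
$$q:=q_j,\qquad w:=p_{f_j}^{3q},\qquad u:=p_{f_j}^{K(p^\circ+q)},\qquad\varrho:=q_{j+1}/q\in[\tfrac12,2],$$
and define
$$\Delta:=\int(\varrho-1)^2q,\qquad\beta:=\int(u-w)_+=\int(w-u)_+,\qquad G:=\int u\log\varrho.$$

**Progress under $u$.** We have $w=(2\varrho-1)q$ and $\int(\varrho-1)q=0$. Using $\log\varrho\ge(\varrho-1)/\varrho$,
$$\int w\log\varrho\ge\int\Big[(\varrho-1)+\frac{(\varrho-1)^2}\varrho\Big]q\ge\frac\Delta2.$$
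Monotonicity gives $w\ge\min\{u,3q\}$, so $\varrho=2$ almost everywhere on $\{u>w\}$. Therefore
$$G\ge\frac\Delta2+\int(w-u)_+\log\frac2\varrho.$$
On $\{\varrho\le3/2\}$, we have $\log(2/\varrho)\ge1/4$. On its complement, $(w-u)_+\le3q\le12(\varrho-1)^2q$. It follows that $\Delta\le2G$ and $\beta\le4G+12\Delta\le28G$.

Next, $h^2(u,w)\le2\beta$, $h^2(w,q)\le\int(w-q)^2/q=4\Delta$, and $|\log\varrho|\le\min\{1,2|\varrho-1|\}$. Consequently,
$$h^2(u,q)\le4\beta+8\Delta\le CG,\qquad\int u\log^2\varrho\le\beta+12\Delta\le CG.$$

**Progress under $p^\circ$.** Write $p^\circ-u=(\sqrt{p^\circ}-\sqrt u)^2+2\sqrt u(\sqrt{p^\circ}-\sqrt u)$. By the Cauchy-Schwarz inequality,
$$\int p^\circ\log\varrho\ge G-h^2(p^\circ,u)-2h(p^\circ,u)\sqrt{CG}\ge\frac G2-Ch^2(p^\circ,u).$$
Using $G\ge c\,h^2(u,q)$ and the triangle inequality, we obtain
$$\int p^\circ\log\frac{q_{j+1}}{q_j}\ge c\,h^2(p^\circ,q_j)-Ch^2(p^\circ,u).$$

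**Summing over rounds.** The left side telescopes to at most $\mathrm{KL}(p^\circ\|q_1)$. Given the data, $f_j$ is independent of $q_j$. The conditional expectation of $h^2(p^\circ,u)$ is therefore at most $2h^2(p^\circ,p^\star)+2\Gamma(Q,x)$. By convexity of $h^2$,
$$\mathbb E_{f_1,\dots,f_N}\,h^2(p^\circ,\bar q)\le C\Big(h^2(p^\circ,p^\star)+\Gamma(Q,x)+\frac{\mathrm{KL}(p^\circ\|q_1)}N\Big).$$
Average over $x$, integrate the tail bound of Lemma 4, and apply the triangle inequality. The result follows because $f^\circ$ was arbitrary. ∎

### A.4 Proof of Proposition 3 (calibration)

Fix $x$ and let $\ell(a,p):=\int L(a,y)p(y)$. Then $\sqrt{\ell(a,p)}$ is the $L^2$ norm of $\sqrt{L(a,\cdot)p}$, so $|\sqrt{\ell(a,p)}-\sqrt{\ell(a,q)}|\le h(p,q)$. Let $\hat a$ and $a^\star$ be optimal under $\hat p$ and $p^\star$, and write $h:=h(\hat p,p^\star)$. We have
$$\sqrt{\ell(\hat a,p^\star)}\le\sqrt{\ell(\hat a,\hat p)}+h\le\sqrt{\ell(a^\star,\hat p)}+h\le\sqrt{\ell(a^\star,p^\star)}+2h.$$
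Minkowski's inequality gives $\sqrt{\mathcal L(\hat p)}\le\sqrt{\mathcal L^\star}+2\sqrt{\mathcal R(\hat p)}$. Squaring proves the claim. ∎

### A.5 Proof of Proposition 4 (sharpness)

**Preliminaries.** We use two observations.

First, consider finitely many energies on finite spaces, each with a unique maximizing output at every input. The regularizer is bounded on the simplex, so scaling the energies by $\kappa\to\infty$ makes all predictions converge to point masses. For fixed $n$, the sample laws then converge in total variation, and expected risks converge uniformly over estimators. A lower bound proved in this limit therefore holds for some finite $\kappa$, with half the constant.

Second, suppose that a model realizes all $2^d$ deterministic two-way labelings of $d\le n$ inputs, and has one more input with a fixed label. Give mass $1/(2n)$ to each of the $d$ inputs and the remaining mass to the last one. Choose the labeling uniformly. Each of the $d$ inputs is unseen with probability at least $1/2$. On this event, any prediction has expected $h^2$ error at least $1/2$. The worst-case risk is thus at least $d/(8n)$.

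**1. The rate is optimal.** Let $M\ge16$ be the smallest integer with $M\log M\ge n/d$. Then $1/M\ge c\,d\log(en/d)/n$. Let $X$ be uniform on $d$ blocks of $M$ points, and mark one point in each block. The first label is Bernoulli$(3/4)$ at marked points and Bernoulli$(1/2)$ elsewhere. The other labels are independent fair bits.

The energies $f=\omega'(p)$ realize these distributions. Every comparison depends only on whether its input is marked. Two comparisons in one block thus take at most three joint values, so the dimension is at most $d$.

Choose the marks independently and uniformly, and condition on all but one. Comparing with the distribution in which that block is unmarked bounds the mutual information between its mark and the sample by
$$\frac n{dM}\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\tfrac14\log M.$$
By Fano's inequality, any guess of the mark is wrong with probability at least $1/2$. Two different marks give distributions whose $h^2$ distances, summed over the block, equal a positive constant. Decoding an estimator to the nearest mark shows that each block contributes at least $c/(dM)$ to its expected risk. The total is at least $c/M$.

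**2. Single networks.** Let $m:=2\lfloor k/2\rfloor$. The inputs are $[d]\times[m]$ and a dummy point. Since $\binom m{m/2}+1\le2^k$, we can identify distinct outputs with a symbol $*$ and with the subsets of $[m]$ of size $m/2$. For a tuple $A=(A_1,\dots,A_d)$ of such subsets, set
$$f_A(x,*):=1\ \text{ for all }x,\qquad f_A((j,i),A_j):=2\ \text{ if }i\notin A_j,$$
and $f_A:=0$ otherwise. As a function of $A$, a comparison in block $j$ is constant, the indicator of one value of $A_j$, or the complement of such an indicator. No two of these can be shattered, so the dimension is at most $d$.

Scale the energies and pass to the limit. Choose $A$ uniformly and set $\eta:=\min\{1,dm/(4n)\}$. With probability $\eta$, draw $X$ uniformly from $\{(j,i):i\in A_j\}$. Otherwise, use the dummy point. All observed labels are $*$.

Let $N_j$ be the number of distinct inputs seen in block $j$, so that $\mathbb EN_j\le m/4$. Given the sample, the other $m/2-N_j$ elements of $A_j$ form a uniform subset of the $m-N_j$ unseen points. If the estimator returns $f_{\hat A}$, at least $m/2-N_j$ unseen points lie outside $\hat A_j$. By Jensen's inequality,
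$$\mathbb E\,\frac{|A_j\setminus\hat A_j|}{m/2}\ge\frac12\,\mathbb E\Big(1-\frac{2N_j}m\Big)^2\ge\frac18.$$
At each point of $A_j\setminus\hat A_j$, the $h^2$ error equals two. The expected risk is therefore at least $\eta/4\ge c\min\{1,dk/n\}$.

For the upper bound, apply Lemma 3 with $I=[n]$, the constant cap $b\equiv K$ and $\Lambda=K2^k$. This cap is never active, so $p_g^b=p_g$. The lemma bounds both $T_{S_{[n]}}(f^\circ,\hat f)$ and $\Upsilon_{S_{[n]}}(f^\circ)$. Substituting these bounds into (2) gives
$$\tfrac n{80}\mathcal R(p_{\hat f})\le3n\mathcal R^\circ+2d+2Z_{[n]}+1.$$
We conclude using $\mathbb EZ_{[n]}\le Cd\,(k+\log(en/d))$.

**3. The dimension is necessary.** Take shattered quadruples $(x_j,y_j,z_j,a_j)_{j\le d}$ and $2^d$ energies that shatter them. Increase each $a_j$ slightly, so that the patterns are preserved and there are no ties. Define costs $c_j(y_j):=0$ and $c_j(z_j):=a_j$, with $c_j$ sufficiently large at all other outputs. Let $c_0$ be zero at one output and sufficiently large elsewhere.

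With the reference $\pi(y|j)\propto e^{-c_j(y)/\gamma}$, the prediction at $(x_j,j)$ is proportional to $e^{(f-c_j)/\gamma}$. As $\gamma\to0$, it concentrates on $z_j$ if $f(x_j,z_j)-f(x_j,y_j)>a_j$, and on $y_j$ otherwise. At $(x_1,0)$, it concentrates on a fixed output. The two preliminary observations now apply.

**4. Hidden variables and non-separable regularizers.** Let the inputs be $\{0,\dots,n\}$, and let the outputs be pairs $(y,z)$ with $y\in\{0,1\}$ and $z\subseteq[n]$. For $A\subseteq[n]$, set
$$f_A(x,(0,z)):=\kappa,\qquad f_A(x,(1,z)):=2^{n+1}\kappa\,\mathbf 1\{z=A,\ x\in A\}.$$
The argument of item 2 shows that the comparison dimension is one. As $\kappa\to\infty$, the Gibbs marginal of $y$ concentrates on $\mathbf 1\{x\in A\}$. The second preliminary observation, with $d=n$, gives a constant lower bound.

For the last claim, constrain $z$ to be uniform and independent of $y$. These are linear constraints on the joint density. The expected energies of $y=0$ and $y=1$ become $\kappa$ and $2\kappa\mathbf 1\{x\in A\}$. Hence $y$ has the same limit as before, and observing $z$ gives no information. Marginalization cannot increase the Hellinger distance, so the same lower bound holds. ∎
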